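# Optimal Consistency with Bounded Robustness in Scheduling with Partial Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-clairvoyant scheduling when predictions cover only $B$ of the $n$ jobs, chosen at random. Let $w=B/n<1$. For exact predictions, we determine the optimal competitive ratio to second order. As $B\to\infty$, uniformly in $n$, it equals
$$2-w-(3-2\sqrt2)\,w(1-w)-\Big(\frac{\pi^2(1-\ln2)^2}{2\sqrt2}+o(1)\Big)\frac{w(1-w)}{\ln^2B}.$$
We then show that this guarantee can be kept when the predictions are untrusted. One algorithm, which reads only the predicted order, has this consistency, a bounded smoothness factor, and robustness $2+O\big(w(1-w)^{-1/3}\big)$. Its robustness is optimal up to an absolute factor for every $n$ and $B$.

## 1 Introduction

A single machine must process $n$ jobs, with preemption, so as to minimize the sum of their completion times. If the sizes are known, it is optimal to serve the shortest job first. If a size is revealed only when its job completes, the best competitive ratio is $2$, and round-robin attains it [11]. Learning-augmented algorithms [12] use predictions to approach the first case while remaining protected in the second. They are judged by their ratio under correct predictions (*consistency*), their ratio under arbitrary predictions (*robustness*), and the growth of the ratio with the error (*smoothness*).

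Benomar and Perchet [2] considered predictions that are available only for a uniformly random set of $B=wn$ jobs. For exact predictions, they proved an upper bound of $2-w$ and the asymptotic lower bound
$$R_\infty(w)=2-w-(3-2\sqrt2)\,w(1-w).$$
For untrusted predictions, their Theorem 4.5 has two parameters $\lambda$ and $\rho$. Its robustness is $2/(1-\lambda)$, its consistency is about $(2-w+\rho w(1-w))/\lambda$, and its smoothness factor is $(4(1-w)/\rho+w)/\lambda$. Thus both the robustness and the smoothness factor diverge as the consistency approaches $2-w$. They asked for tight bounds, for an algorithm that tolerates errors in a predicted order, and for a smooth algorithm with consistency at most $2-w$.

### 1.1 Contributions

Throughout, $1\le B<n$, and
$$\beta=\frac{1-\ln2}{2},\qquad \kappa=\sqrt2\,\pi^2\beta^2\approx0.329 .$$

We first treat exact predictions. The best randomized ratio $\mathsf R^*_{n,B}$ is smaller than $R_\infty(w)$ for every $n$ and $B$, and it satisfies
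$$\mathsf R^*_{n,B}=R_\infty(w)-(\kappa+o(1))\,\frac{w(1-w)}{\ln^2B}\qquad(B\to\infty).$$
This is Corollary 3.3, and it requires a new lower bound as well as a new algorithm. The $o(1)$ is uniform in $n$, so the formula is also sharp when $B=o(n)$ or $n-B=o(n)$. The algorithm uses only the order of the $B$ sizes. Hence their values do not help, even at second order.

Our main result, Theorem 4.3, keeps the same consistency bound under untrusted predictions. For an absolute constant $c$, its ratio is at most
$$\min\Big\{2+\frac{c\,w}{(1-w)^{1/3}},\ \ R_\infty(w)-(\kappa-o(1))\frac{w(1-w)}{\ln^2B}+c\,\frac{n\,\mathbb E[\eta]}{\mathsf{OPT}}\Big\},$$
where $\eta$ is the total prediction error. Conversely, every $(2-w)$-consistent algorithm has robustness $\Omega((1-w)^{-1/3})$ and, for $B\ge8$, smoothness factor $\Omega(1)$ (Proposition 2.2). So robustness and smoothness of the best possible order cost nothing in our consistency bound. This answers the three questions above.

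When predictions are scarce, our robustness is $2+O(w)$. In [2, Theorem 4.5], any consistency bound below $2$ comes with a robustness bound above $4/w$. We have not optimized $c$, and the value given by our proof is very large.

### 1.2 Related work

The closest work is [2]. We use its generic lower bound, restated in Appendix A, with a new distribution. From its algorithms Switch and CRRR we take two ideas: pausing round-robin at breakpoints, and letting a job catch up with the others. Our breakpoints and their analysis are different. Randomizing between round-robin and running to completion goes back to [11].

For $B=n$, the consistency–robustness tradeoff was studied in [12, 14, 1, 9], and the deterministic frontier was determined in [3]. That frontier has robustness of order $\epsilon^{-1/2}$ at consistency $1+\epsilon$, as does the randomized algorithm of [3]. These works do not treat partial predictions. Our robustness lower bound adapts to randomized algorithms the adversary of Wei and Zhang [14], which acts at the first completion.

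We borrow several other tools. The inversion error is due to Lindermayr and Megow [10]. Randomly sampled jobs are used to test predictions in [7, 1]. Geometric rounds that accumulate at time zero appear in [8]. Square-root bounds for jobs that run ahead of the others appear in [8, 13], and a decomposition of the cost by levels appears in [3]. Corrections of order $\ln^{-2}$ are classical for finite sections of the inequalities of Carleman and Hardy [4, 15] (see also [5, 6]), and our trigonometric test functions are modelled on that theory.

### 1.3 Problem and notations

The sizes $x_1,\dots,x_n>0$ and the predictions $y_1,\dots,y_n$ are fixed first. A uniform $B$-subset $I\subset[n]$ is then drawn, and $(y_i)_{i\in I}$ is revealed. The jobs outside $I$ form the *pool*. We write
$$q=1-w,\qquad \mu=\frac{n-B}{B+1},\qquad \eta=\sum_{i\in I}|x_i-y_i|.$$
Our algorithms need only the restriction to $I$ of a fixed *predicted order* on $[n]$. Its error is $\mathrm{Inv}=\sum(x_i-x_j)_+$, where the sum is over the pairs of $I$ in which $i$ precedes $j$. If the order sorts the $y_i$ increasingly, each term is at most $|x_i-y_i|+|x_j-y_j|$. Hence $\mathrm{Inv}\le(B-1)\eta$.

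Let $D_{ij}$ be the processing that job $i$ has received when job $j$ completes, and let $P_{ij}=D_{ij}+D_{ji}$. A schedule without idle time costs $\sum_ix_i+\sum_{i<j}P_{ij}$, and idle time never helps.

For $J\subseteq[n]$, let $m_J(t)$ be the number of jobs of $J$ with size greater than $t$. The total size, the sum of pairwise minima and the optimal cost of $J$ are
$$X_J=\int_0^\infty m_J(t)\,dt,\qquad M_J=\int_0^\infty\binom{m_J(t)}2dt,\qquad \mathsf{OPT}_J=X_J+M_J .$$
We omit the subscript when $J=[n]$. All ratios compare the expected cost, over $I$ and the random choices of the algorithm, with $\mathsf{OPT}$. The worst ratio of an algorithm $\mathsf A$ when $y=x$ is $\mathsf R_{n,B}(\mathsf A)$, and $\mathsf R^*_{n,B}=\inf_{\mathsf A}\mathsf R_{n,B}(\mathsf A)$. Finally, set
$$C_{n,B}(\alpha)=2-w-(3-2\alpha)\frac{B(n-B)}{n(n-1)}=R_\infty(w)-2(\sqrt2-\alpha)wq-\frac{(3-2\alpha)wq}{n-1}.\tag{1}$$

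## 2 Lower Bounds

The bounds of this section hold for randomized algorithms that see the predicted values.

**Theorem 2.1.** *As $B\to\infty$, uniformly in $n>B$,*
$$\mathsf R^*_{n,B}\ge R_\infty(w)-(\kappa+o(1))\frac{wq}{\ln^2B}.$$

The bound $R_\infty(w)$ of [2] comes from tails close to $t^{-1/2}$. Such tails spread the optimal cost evenly over all scales, but a finite instance can use only about $\ln B$ scales. We weight these scales by a squared sine. Section 3 shows that the resulting loss is the smallest possible.

The other two criteria are limited as follows.

**Proposition 2.2.** *Let $\mathsf A$ satisfy $\mathsf R_{n,B}(\mathsf A)\le2-w$.*

1. *The robustness of $\mathsf A$ is at least $q^{-1/3}/16$.*
2. *If $s\ge0$ and $\mathbb E[\mathsf A]\le(2-w)\mathsf{OPT}+s\,n\,\mathbb E[\eta]$ for all $x,y$, then $s\ge\frac14-\frac1B$.*

## 3 Known Partial Order

Switch [2] starts the $k$-th largest job of $I$ when the pool has been processed up to that job's size. We start it earlier, at the size of the job of rank about $T(k)>k$. This smaller job has already completed, so its size is known.

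After normalization, a level exceeded by $m$ sampled jobs contributes about $\int_0^mT+mT^{-1}(m)$ to the delays between $I$ and the pool. For $T(a)=a$ this is $\frac32m^2$, and for $T(a)=\sqrt2a$ it is $\sqrt2m^2$. A slowly varying slope does better.

**Lemma 3.1.** *There are numbers $\alpha_B\in[1.4,\sqrt2]$, with $\alpha_B=\sqrt2-(\kappa/2+o(1))/\ln^2B$, and functions $T=T_B$ on $[0,\infty)$, with $T(0)=0$ and all difference quotients in $[1.4,1.42]$, such that*
$$\int_0^mT(a)\,da+mT^{-1}(m)\le\alpha_Bm^2-\frac{m^{3/2}}{4000}\qquad(3\le m\le B+1).$$

To prepare for prediction errors, we allow an arbitrary *inner scheduler* $\mathsf K$ for the jobs of $I$. It runs one job at a time and never idles. Its *regret* $\mathcal R$ is its cost on $I$ alone, minus $\mathsf{OPT}_I$. We fix
$$N=\lfloor q^{-1/3}\rfloor,\qquad \varepsilon=\varepsilon_0/N^2,$$
where $\varepsilon_0\in(0,10^{-5}]$ is an absolute constant chosen in Section 4.

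> **Algorithm 1: $\mathsf{Merge}(\mathsf K)$**
>
> Draw $\xi$ uniformly in $(0,1)$ and toss a fair coin. For $k\ge1$, set $\tau(k)=\max\{k+1,\lceil T(k-\xi)\rceil\}$.
>
> For $k=B,\dots,1$, perform *phase $k$*:
>
> 1. Let $z_k$ be the $(\tau(k)-k)$-th largest size among the completed jobs of $I$. If $k\le N^2$, replace $z_k$ by its maximum with $\varepsilon$ times the largest of these sizes. Missing sizes count as $0$.
> 2. Run round-robin on the pool until each pool job has completed or has received $z_k$.
> 3. If $k=1$ and the coin shows heads, finish all jobs by always sharing the machine equally among the least processed unfinished jobs. Otherwise, resume $\mathsf K$ until its next completion.
>
> Finish the pool by round-robin.

Call a level $t$ *flat* if $100\le m(t)\le N^2$ and $m(\varepsilon t)\le1.2\,m(t)$. Define
$$\Psi=\int_0^\infty\Big(m(t)+\sqrt w\,m(t)^{3/2}+m(t)^2\,\mathbf 1_{t\text{ flat}}\Big)dt .$$

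**Theorem 3.2.** *There are absolute constants $c_1,c_2>0$, independent of $\varepsilon_0$, such that for every instance and every inner scheduler,*
$$\mathbb E[\mathsf{Merge}(\mathsf K)]\le C_{n,B}(\alpha_B)\,\mathsf{OPT}-c_1q\,\Psi+\frac{c_2}{w}\,\mathbb E[\mathcal R].$$

If the true order of $I$ is known, following it gives $\mathcal R=0$. Combining this with (1) and Theorem 2.1 gives the following.

**Corollary 3.3.** *For all $1\le B<n$, we have $\mathsf R^*_{n,B}\le C_{n,B}(\alpha_B)<R_\infty(w)$. As $B\to\infty$, uniformly in $n>B$,*
$$\mathsf R^*_{n,B}=R_\infty(w)-(\kappa+o(1))\frac{w(1-w)}{\ln^2B}.$$
*Both statements remain true if only the order of the $B$ sizes is revealed.*

## 4 Imperfect Predictions

Theorem 3.2 leaves a surplus $c_1q\Psi$, which we spend on testing the predictions. The danger is that a long job runs while many short jobs wait. Before letting any job pass a cap $t$, the inner scheduler therefore looks for evidence that many jobs have size above $\varepsilon t/4$. It consults the completed jobs first, which is free. It samples a waiting job only if they do not suffice.

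> **Algorithm 2: $\mathsf{Probe}$, on the jobs of $I$**
>
> For $t\in\{2^\ell:\ell\in\mathbb Z\}$ in increasing order, set $\lambda=\varepsilon t/4$ and perform *round $t$*. Scan the jobs in the predicted order. For each job that is unfinished at its turn:
>
> 1. Run it until it completes or has received $t$ in total. If it completes, go to the next job. Otherwise it *stalls*; let $k$ be the number of other unfinished jobs.
> 2. If $k<N$, or if at least $k/20$ completed jobs have size greater than $\lambda$, end the round.
> 3. Otherwise *probe* one of the $k$ other jobs, chosen uniformly: run it until it completes or has received at least $\lambda$ in total. The probe *fails* if the job completes, and *succeeds* otherwise.
> 4. If this round has had at least as many successes as failures, end the round.
>
> The round also ends when the scan does.

For caps below the smallest size, a round consists of one stall and at most one successful probe. These rounds have finite total length, so the schedule is well defined. If a positive lower bound on the sizes is known, one can start at any cap below it.

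**Lemma 4.1.** *The regret of $\mathsf{Probe}$ satisfies $\mathbb E[\mathcal R]\le29\,\mathbb E[\mathrm{Inv}]+4000\,\varepsilon_0\,wq\,\Psi$.*

**Lemma 4.2.** *For every predicted order, the regret of $\mathsf{Probe}$ satisfies $\mathbb E[\mathcal R]\le c_3\,w^2N\,\mathsf{OPT}$, where $c_3$ depends only on $\varepsilon_0$.*

We now choose $\varepsilon_0=\min\{10^{-5},\,c_1/(4000c_2)\}$.

**Theorem 4.3.** *There is an absolute constant $c$ such that, for all $1\le B<n$, all sizes and all predicted orders,*
$$\frac{\mathbb E[\mathsf{Merge}(\mathsf{Probe})]}{\mathsf{OPT}}\le\min\Big\{2+\frac{c\,w}{(1-w)^{1/3}},\ \ C_{n,B}(\alpha_B)+\frac cw\cdot\frac{\mathbb E[\mathrm{Inv}]}{\mathsf{OPT}}\Big\}.$$
*With predicted sizes, the last term is at most $c\,n\,\mathbb E[\eta]/\mathsf{OPT}$.*

*Proof.* For the first bound, insert Lemma 4.2 into Theorem 3.2, and use $C_{n,B}(\alpha_B)\le2$ and $N\le q^{-1/3}$. For the second, insert Lemma 4.1. By the choice of $\varepsilon_0$, the resulting coefficient of $\Psi$ is non-positive. The last claim follows from $\mathrm{Inv}\le B\eta$. ∎

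Together with Proposition 2.2, this shows that the best robustness is $\Theta((1-w)^{-1/3})$ for every consistency target between $C_{n,B}(\alpha_B)$ and $2-w$.

## 5 Conclusion and Future Work

We have determined the optimal ratio with partial predictions to second order. We have also attained it with robustness and smoothness of optimal order. Jobs without predictions raise the best consistency above $1$, and this leaves enough room to verify the available predictions.

### 5.1 Open Questions

**Exact robustness.** Our bounds match only up to an absolute factor. For small $w$, is optimal consistency compatible with robustness exactly $2$?

**Values versus order.** The two kinds of information give the same first two terms. At which order do they differ?

## A Lower bounds

### A.1 Preliminary result

The following is the finite-$n$ part of [2, Theorem 2.1], written for $S=1/\varphi$.

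**Lemma A.1** ([2])**.** *Let $S$ be a positive, decreasing, integrable $C^1$ function on $[0,\infty)$, with $S(0)=1$ and $-S'/S$ non-increasing. Let $x$ have tail function $S$, and let $\alpha\ge0$ satisfy*
$$\mathbb E\Big[\inf_{z\ge0}\Big(\int_0^zS+xS(z)\Big)\Big]\ge\alpha\int_0^\infty S^2 .$$
*Then*
$$\mathsf R^*_{n,B}\ge C_{n,B}(\alpha)-\frac{C_{n,B}(\alpha)-1}{1+\frac{n-1}2\int S^2\big/\int S}.$$

### A.2 Proof of Theorem 2.1

**The distribution.** Let $\ell=\ln B-3\ln\ln B$ and $\omega=\pi/(\ell+2)$. Define
$$\psi(u)=\begin{cases}\sin^2(\omega(u+1)),&0\le u\le\ell,\\ \psi(\ell)\,e^{-2(u-\ell)},&u>\ell,\end{cases}\qquad Q(u)=\int_0^ue^{2r}\psi(r)\,dr,\qquad S(Q(u))=e^{-u}.$$
On $[0,\ell]$ we have $\psi'/\psi\ge-2\omega\cot\omega\ge-2$. So $Q'$ is positive, continuous and non-decreasing, and the hazard rate $1/Q'$ is non-increasing. Moreover,
$$\int S^2=\int\psi=\ell/2+O(1),\qquad\int S=\int e^u\psi(u)\,du\le2e^\ell .\tag{2}$$

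Let $b=\ln\sqrt2$, so that $\beta=\frac12-b$. Put
$$Y(v)=\int_0^ve^{-r}\psi(v-r)\,dr,\qquad W(u)=\int_0^u2e^{-2r}\psi(u-r)\,dr .$$
Substitute $x=Q(u)$ and $z=Q(u-b+s)$. The expectation in Lemma A.1 becomes $\int_0^\infty\inf_{s\ge b-u}f_u(s)\,du$, where
$$f_u(s)=\frac{e^sY(u-b+s)+e^{-s}W(u)}{\sqrt2},\qquad f_u'(s)=\frac{e^s\psi(u-b+s)-e^{-s}W(u)}{\sqrt2}.$$
The function $e^sf_u'(s)$ is non-decreasing. Hence any zero of $f_u'$ is a global minimizer.

**The inner minimum.** Let $A=\ell^{1/4}$ and $u\in[A,\ell-A]$. Below, $\psi$ and its derivatives are evaluated at $u$. Set $\delta=\omega/\sqrt\psi=O(1/A)$. Then $\psi'=O(\delta\psi)$ and $\psi''=O(\omega^2)=O(\delta^2\psi)$.

The third derivative of $\psi$ is $O(\omega^3)$ on $[0,\ell]$, and $A^2e^{-A}=O(\omega^3)$. Taylor's formula therefore gives
$$W(u)=\psi-\tfrac12\psi'+\tfrac14\psi''+O(\omega^3),$$
$$Y(u-b)=\psi-(1+b)\psi'+(1+b+\tfrac12b^2)\psi''+O(\omega^3).$$
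Consequently, for absolute constants $b_1,b_2$ and for $|s|\le1$,
$$f_u(0)=\sqrt2\,\psi+b_1\psi'+b_2\psi''+O(\omega^3),$$
$$f_u'(0)=\frac{\beta\psi'}{\sqrt2}+O(\delta^2\psi),\qquad f_u''(s)=\sqrt2\,\psi\,(\cosh s+O(\delta)).$$
For large $B$, it follows that $f_u'$ vanishes at some $s=O(\delta)$. Since $\psi'^2/\psi=4\omega^2\cos^2(\omega(u+1))$, we obtain
$$\inf f_u=f_u(0)-\frac{f_u'(0)^2}{2\sqrt2\,\psi}\,(1+O(\delta))=f_u(0)-\frac{\beta^2\omega^2}{\sqrt2}\cos^2(\omega(u+1))+O(\omega^2/A).$$

**Integration.** As $f_u\ge0$, we may discard the values of $u$ outside $[A,\ell-A]$. On this interval:

- the integral of $\psi$ is $\int_0^\infty\psi-O(\omega^2A^3)$;
- the integrals of $\psi'$ and $\psi''$ are $0$ and $O(\omega^2A)$;
- the integral of the squared cosine is $\ell/2+O(A)$.

The errors add up to $O(\ell^{-5/4})$. By (2), Lemma A.1 applies with
$$\alpha=\sqrt2-\frac{\beta^2\omega^2}{\sqrt2}-O(\ell^{-9/4})=\sqrt2-\frac{\kappa/2+o(1)}{\ln^2B}.$$
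Since $C_{n,B}(\alpha)-1\le q$, the fraction subtracted in Lemma A.1 is $O(qe^\ell/(n\ell))=O(wq/\ln^4B)$. Equation (1) completes the proof. ∎

### A.3 Proof of Proposition 2.2

**Robustness.** Let $k=\lfloor(5q)^{-1/3}\rfloor$. Since $q\ge1/n$, we have $k\le n$. We show that the robustness is at least $k/8$. This suffices, because $\max\{1,k/8\}\ge(k+1)/9\ge q^{-1/3}/16$. We may assume $k\ge2$.

Take $y_p=1+p/k$ for $p\le k$, and give the other jobs a sufficiently small common value. On the instance $x=y$, the excess cost is $\sum_{i<j}(P_{ij}-\min(y_i,y_j))$, and each term is non-negative. Its expectation is at most $q\,\mathsf{OPT}$. This is at most $1/(2k)$, because $qk(k+1)\le2/(5k)$. So with probability at least $1/2$, the excess is below $1/k$.

On this event, jobs $1,\dots,k$ complete in this order, since an inverted pair would contribute at least $1/k$. For $2\le p\le k$, the pairs $(i,p)$ with $i<p$ then contribute $\sum_{i<p}D_{pi}\ge(p-1)D_{p1}$. Hence $D_{p1}<1/((p-1)k)$.

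Now keep the predictions, but change the true size of job $p$ to $1/((p-1)k)$ for $2\le p\le k$. With the same $I$ and the same random choices, on the above event the run is unchanged until job $1$ completes. Thus $k$ jobs complete after time $1$, and the expected cost is at least $k/2$. Ignoring the negligible jobs, the new optimum is at most $2+\sum_{p=2}^k\frac p{(p-1)k}<4$. The robustness is therefore at least $k/8$.

**Smoothness.** Take $y_i=1$ for all $i$, and independent sizes with the exponential distribution of mean $1$. The predictions carry no information, so $\mathbb E[P_{ij}]=1$ for all pairs ([11]; see [2, Remark A.4]). Thus $\mathbb E[\mathsf A]\ge n(n+1)/2$, whereas $\mathbb E[\mathsf{OPT}]=n(n+3)/4$ and $\mathbb E[\eta]=2B/e\le B$. It follows that $snB\ge wn(n+3)/4-n\ge n(B/4-1)$. ∎

## B Known partial order

### B.1 Proof of Lemma 3.1

We first construct $T_0$, with $T_0(0)=0$ and slopes in $[1.41,1.42]$, such that
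$$H(m):=\frac1{m^2}\int_0^mT_0+\frac{T_0^{-1}(m)}m\le\alpha_B\qquad(1\le m\le B+1).$$

Fix $\theta\in(0,1)$. Let $f$ be a smooth, compactly supported function equal to $\beta\theta\pi\tan(\theta\pi(v-\frac12))$ for $v\in[0,1]$. Put
$$L=\ln(B+1),\qquad h(u)=f(u/L)/L,\qquad T_0(a)=\sqrt2\,a\,e^{h(\ln a)} .$$
Then $h$, $h'$ and $h''$ are uniformly $O_\theta(L^{-1})$, $O_\theta(L^{-2})$ and $O_\theta(L^{-3})$. In particular, $T_0'=\sqrt2+O_\theta(1/L)$.

Let $m=e^u$ with $u\in[0,L]$. Since $\ln T_0^{-1}(m)=u-\ln\sqrt2+O_\theta(1/L)$, expansion at $u$ gives
$$\frac{\sqrt2}{m^2}\int_0^mT_0=\int_0^\infty2e^{-2r}e^{h(u-r)}dr=1+h+\frac{h^2}2-\frac{h'}2+O_\theta(L^{-3}),$$
$$\frac{\sqrt2\,T_0^{-1}(m)}m=e^{-h(\ln T_0^{-1}(m))}=1-h+\frac{h^2}2+h'\ln\sqrt2+O_\theta(L^{-3}).$$
On $[0,L]$ we have $h^2-\beta h'=-(\beta\theta\pi/L)^2$. Adding the two lines yields
$$H(m)=\sqrt2-\frac{\theta^2\kappa}{2L^2}+O_\theta(L^{-3}).$$
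So $\alpha_B=\sqrt2-\theta^3\kappa/(2L^2)$ works once $B$ is large in terms of $\theta$. Let $\theta\to1$ sufficiently slowly as $B\to\infty$. For the finitely many remaining $B$, take $T_0(a)=\sqrt2a$ and $\alpha_B=\sqrt2$.

Finally, set $T(a)=T_0(a)-0.01\min(a,\sqrt a)$. Its slopes lie in $[1.4,1.42]$. For $m\ge3$,
$$\int_0^m(T_0-T)=0.01\big(\tfrac23m^{3/2}-\tfrac16\big)\ge0.0063\,m^{3/2},$$
$$T^{-1}(m)-T_0^{-1}(m)\le\frac{0.01\sqrt{m/1.4}}{1.41}\le0.006\sqrt m .$$
The net saving is at least $0.0003\,m^{3/2}\ge m^{3/2}/4000$. ∎

### B.2 Preliminary results

The bounds on the slopes of $T$ imply
$$\tau(1)=2,\quad\tau(2)=3,\quad\tau(k+1)-\tau(k)\in\{1,2\},\quad\tau(k)-k\ge\max\{1,\,0.4k-1.4\}\ge k/6 .\tag{3}$$
In particular, $\tau(k)\le2k$ and $\tau(k)\le7(\tau(k)-k)$. Also, $\tau(k)-k$ is non-decreasing in $k$, so $z_B\le\dots\le z_1$.

Rank all jobs by decreasing size, breaking ties by a fixed rule. We use the following notation.

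- The sizes in $I$ are $a_1\ge\dots\ge a_B$, and $a_r=0$ for $r>B$.
- $\mathcal U_r$ is the set of pool jobs ranked before the $r$-th job of $I$, and $U_r=|\mathcal U_r|$. This set is empty for $r=0$ and is the whole pool for $r>B$.
- $\Lambda=\lceil10^7\mu\rceil\le10^7/w$, and $Z_r=\max_{j\ge0}(U_{r+j}-U_r-\Lambda j)\ge0$.
- $\gamma_k=1$ if $2\le k\le N^2$ and some job of $\mathcal U_{\tau(k)}$ has size at most $\varepsilon a_{k+1}$. Otherwise $\gamma_k=0$.

For a pool job $i$, define
$$\Delta_i=\sum_{k=1}^B\Big(\min(x_i,a_{\tau(k)})+a_k\mathbf 1_{i\in\mathcal U_{\tau(k)}}\Big)+\mathbf 1_{\text{heads}}\mathbf 1_{i\in\mathcal U_2}\big(2\min(x_i,a_1)-a_1-a_2\big).$$
We compare the algorithm with the reference cost
$$F=X+M_I+2M_{[n]\setminus I}+\sum_{i\notin I}\Delta_i .$$

**Lemma B.1.** *In every run,*
$$\mathsf{Merge}(\mathsf K)\le F-\sum_{k}a_k\gamma_k+\sum_ka_k\big(\varepsilon U_{2N^2}+Z_{\tau(k)}+8Z_0\big)+12\Lambda\mathcal R .$$

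*Proof.* The mutual delays within $I$ sum to $M_I+\mathcal R$. Those within the pool sum to $2M_{[n]\setminus I}$, since unfinished pool jobs always have equal processing. It remains to bound the delays between the two groups.

Let $d_k$ be the work done on $I$ in phase $k$. Let $k_0=2$ on heads and $k_0=1$ on tails. For a pool job $i$, each phase $k\ge k_0$ contributes
$$\min(x_i,z_k)+d_k\mathbf 1_{x_i>z_k}.\tag{4}$$
The first term is the processing of $i$ when the phase ends. The second is the work on $I$ in this phase for which $i$ waits.

*Consequences of the regret.* Let $\hat a^k_{k+1}\ge\dots\ge\hat a^k_B$ be the sizes of the jobs of $I$ completed before phase $k$, and set $\hat a^k_r=0$ for $r>B$. With $\varepsilon_k=\varepsilon\mathbf 1_{k\le N^2}$ for $k\ge1$, we have $z_k=\max\{\hat a^k_{\tau(k)},\varepsilon_k\hat a^k_{k+1}\}$.

For $k<r\le B$, the number $\hat a^k_r$ is the $(B+1-r)$-th smallest completed size. So $\hat a^k_r\ge a_r$, and $\hat a^k_r$ is non-decreasing in $k<r$. Put $g_k=\sum_{r=k}^B(d_r-a_r)$. Then $g_1=0$, $g_2\le a_1$, and $g_{k+1}\ge\sum_{r>k}(\hat a^k_r-a_r)\ge0$. Therefore
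$$\mathcal R=\sum_kg_k\ge\sum_{k<r}(\hat a^k_r-a_r).\tag{5}$$

*Phase 1 on heads.* We have $a_2\le z_1\le a_1$. A pool job $i$ has received at most $\min(x_i,a_1)$ when the last job of $I$ completes. In this phase it waits for that job at most $\min(x_i,a_1)$, and only if $i\in\mathcal U_2$. The contribution of the phase is thus at most the term $k=1$ of $\Delta_i$ plus the last term of $\Delta_i$.

*The first term of (4).* Let $e_k=(\hat a^k_{\tau(k)}-a_{\tau(k)})+\varepsilon_k(\hat a^k_{k+1}-a_{k+1})\ge0$. Pool jobs outside $\mathcal U_{\tau(k)}$ have size at most $a_{\tau(k)}\le z_k$. Hence
$$\sum_{i\notin I}\min(x_i,z_k)\le\sum_{i\notin I}\min(x_i,a_{\tau(k)})+U_{\tau(k)}e_k+\varepsilon U_{2N^2}a_k .$$
The map $\tau$ is injective, so (5) and the monotonicity of $\hat a^k_r$ give $\sum_k(\tau(k)-k)(\hat a^k_{\tau(k)}-a_{\tau(k)})\le\mathcal R$. Also $\varepsilon_k\tau(k)\le1$. It follows that $\sum_k\tau(k)e_k\le8\mathcal R$.

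By (3), $\hat a^k_{\tau(k)}\le a_{\tau(k)-k}\le a_{\lceil k/6\rceil}$. So $\sum_ke_k\le6X_I+\varepsilon N^2a_1\le7X_I$. Since $U_r\le\Lambda r+Z_0$, we conclude that
$$\sum_kU_{\tau(k)}e_k\le8\Lambda\mathcal R+7Z_0X_I .$$

*The second term of (4).* The number of pool jobs of size greater than $z_k$ is at most $\nu_k:=U_{\tau(k)}+Z_{\tau(k)}-\gamma_k$. The sequence $U_r+Z_r$ increases by at most $\Lambda$ per step. Hence $\nu_k-\nu_{k-1}\le2\Lambda+1\le3\Lambda$ and $\nu_{k_0}\le Z_0+3\Lambda$. Summation by parts gives
$$\sum_{k\ge k_0}(d_k-a_k)\nu_k=g_{k_0}\nu_{k_0}+\sum_{k>k_0}g_k(\nu_k-\nu_{k-1})\le Z_0X_I+3\Lambda\mathcal R .$$
Adding the contributions, and using $\gamma_1=0$ and $\Lambda\ge1$, proves the lemma. ∎

**Lemma B.2.** $\displaystyle\ \mathbb E[F]\le C_{n,B}(\alpha_B)\,\mathsf{OPT}-\frac q{8000}\int_0^\infty\big(m(t)+\sqrt w\,m(t)^{3/2}\big)dt.$

*Proof.* Write $\alpha=\alpha_B$. Draw a uniform pool job $i$, and let $V=I\cup\{i\}$. This is a uniform $(B+1)$-subset of $[n]$. Denote its sizes by $v_1\ge\dots\ge v_{B+1}$, with $v_{B+2}=0$. Given $V$, the rank $j$ of $i$ in $V$ is uniform. Therefore
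$$\mathbb E\sum_{i\notin I}\Delta_i=\mu\,\mathbb E\sum_{j=1}^{B+1}\Delta^{(j)},$$
where $\Delta^{(j)}$ is the value of $\Delta_i$ when $i$ has rank $j$. In that case, $i\in\mathcal U_r$ exactly when $j\le r$.

Fix $V$ and a level $t$, and let $p=m_V(t)\ge1$. We count the contributions of this level to $\sum_j\Delta^{(j)}$.

- The inequality $\min(v_j,a_{\tau(k)})>t$ requires $j\le p$ and $\tau(k)\le p-1$.
- The inequality $a_k>t$ requires $k\le p$, and also $j>p$ if $k=p$. So at most $\sum_{k\le p}\tau(k)-p$ pairs $(j,k)$ satisfy both $a_k>t$ and $j\le\tau(k)$.
- On heads, the last terms of $\Delta^{(1)}$ and $\Delta^{(2)}$ sum to $2(v_2-v_3)-(v_1-v_2)$.

Averaging over $\xi$ and the coin, we get $\mathbb E[\sum_j\Delta^{(j)}\mid V]\le\int\Phi(m_V(t))\,dt$, where $\Phi(0)=0$ and
$$\Phi(p)=p\,\mathbb E\,\#\{k:\tau(k)\le p-1\}+\mathbb E\sum_{k\le p}\tau(k)-p+\mathbf 1_{p=2}-\tfrac12\mathbf 1_{p=1}.$$
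We claim that
$$\Phi(p)\le\alpha p(p-1)+(2\alpha-2)p-p^{3/2}/4000\qquad(p\le B+1).\tag{6}$$
For $p\le2$, this follows from $\Phi(1)=\frac12$, $\Phi(2)=4$ and $\alpha\ge1.4$.

Let $p\ge3$. If $\tau(k)\le p-1$, then $k-\xi\le T^{-1}(p-1)$. So the expected count in $\Phi(p)$ is at most $T^{-1}(p-1)\le T^{-1}(p)-0.7$. Next,
$$\mathbb E[\tau(1)+\tau(2)+\tau(3)]=9+\Pr(T(3-\xi)>4)\le9.2\le\int_0^3(T+1).$$
For $k\ge4$ we have $T(k-\xi)>k$, and hence $\tau(k)\le T(k-\xi)+1$. Thus $\mathbb E\sum_{k\le p}\tau(k)\le\int_0^pT+p$. Lemma 3.1 now gives $\Phi(p)\le\alpha p^2-0.7p-p^{3/2}/4000$. Since $2-\alpha\le0.6$, this proves (6).

For the random set $V$,
$$\mu\,\mathbb E\int m_V(m_V-1)=\frac{2B(n-B)}{n(n-1)}M,\qquad\mu\,\mathbb E[m_V(t)]=q\,m(t).$$
In the resulting bound on $\mathbb E[F]$, the coefficient of $M$ is
$$\frac{B(B-1)+2(n-B)(n-B-1)+2\alpha B(n-B)}{n(n-1)}=C_{n,B}(\alpha).$$
The coefficient of $X$ is
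$$1+(2\alpha-2)q\le1+q\Big(1-(3-2\alpha)\frac B{n-1}\Big)=C_{n,B}(\alpha).$$
Finally, $\mu\,\mathbb E[m_V(t)^{3/2}]$ is at least $q\,m(t)$ because $m_V(t)$ is an integer. It is also at least $q\sqrt w\,m(t)^{3/2}$, by Jensen's inequality. Averaging these two bounds gives the lemma. ∎

**Lemma B.3.** $\displaystyle\ \mathbb E\sum_ka_k\big(\varepsilon U_{2N^2}+Z_{\tau(k)}+8Z_0\big)\le\frac{qX}{16000}.$

*Proof.* Condition on $\xi$. We first show that, for fixed integers $r_1,\dots,r_B\ge0$ and $j,p\ge1$,
$$\mathbb E\sum_ka_k\binom{U_{r_k+j}-U_{r_k}}p\le p\binom{j+p-1}p\mu^{p-1}qX .\tag{7}$$
The left side vanishes if $p>n-B$. Otherwise, add a uniform $p$-subset of the pool to $I$. Given the union, the positions of the added jobs are uniform among $\binom{B+p}p$ possibilities. At most $\binom{j+p-1}p$ of these place all added jobs in $j$ prescribed gaps of $I$.

Moreover, $a_k$ is at most the $k$-th largest size in the union, whose expected total size is $(B+p)X/n$. So the left side of (7) is at most
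$$\binom{n-B}p\binom{B+p}p^{-1}\binom{j+p-1}p\frac{B+p}nX .$$
The first two factors have product at most $\mu^p$, and $\mu(B+p)/n\le pq$. This proves (7).

Taking $p=1$, $j=2N^2$ and $r_k=0$ bounds the term involving $\varepsilon$ by $2\varepsilon_0qX$.

For an integer $s>\Lambda j$, we have $\binom s{j+1}=\frac s{j+1}\binom{s-1}j\ge\frac{s\Lambda^j}{j+1}$. Hence
$$Z_r\le\sum_{j\ge1}(j+1)\Lambda^{-j}\binom{U_{r+j}-U_r}{j+1}.$$
Apply (7) with $p=j+1$. Since $(j+1)^2\binom{2j}{j+1}\le16^j$, we get
$$\mathbb E\sum_ka_kZ_{r_k}\le qX\sum_{j\ge1}(16\mu/\Lambda)^j\le32\cdot10^{-7}qX .$$
The total is at most $(2\cdot10^{-5}+9\cdot32\cdot10^{-7})\,qX\le qX/16000$. ∎

**Lemma B.4.** $\displaystyle\ \mathbb E\sum_ka_k\gamma_k\ge0.003\,q\int_0^\infty m(t)^2\,\mathbf 1_{t\text{ flat}}\,dt.$

*Proof.* Let $t$ be flat, and write $m=m(t)$. Then $N\ge10$, so $qm\le1/N\le0.1$ and $n\ge1/q\ge10m$.

Consider the event that exactly one of the $\lfloor1.3m\rfloor$ largest jobs is in the pool, and that its rank exceeds $1.2m$. There are at least $0.09m$ choices for this rank. Each has probability at least $q(1-1.3mq)\ge0.87q$. By flatness, the pool job in question has size at most $\varepsilon t$.

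On this event, take an integer $k\in[0.95m,m-1]$. There are at least $0.04m$ such integers. We have $a_k\ge a_{k+1}>t$ and $\tau(k)\ge1.4(k-1)\ge1.3m$. So the pool job belongs to $\mathcal U_{\tau(k)}$, and $\gamma_k=1$. Therefore
$$\mathbb E\,\#\{k:a_k>t,\ \gamma_k=1\}\ge0.09\cdot0.87\cdot0.04\,qm^2\ge0.003\,qm^2 .$$
Integrating over $t$ completes the proof. ∎

### B.3 Proof of Theorem 3.2

Take expectations in Lemma B.1, and apply Lemmas B.2, B.3 and B.4. The theorem follows with $c_1=1/16000$ and $c_2=12\cdot10^7$. ∎

## C Imperfect predictions

In this appendix, $\mathsf{Probe}$ runs alone on $I$. Within a round, $k_1\ge k_2\ge\cdots$ denote the values of $k$ at the successive probes. A probe fails exactly when the chosen job has size at most $\lambda$.

### C.1 Proof of Lemma 4.1

Fix $I$. If $i$ precedes $j$ in the predicted order, then $D_{ij}\le x_i$. These delays, together with $X_I$, sum to at most $\mathsf{OPT}_I+\mathrm{Inv}$. Every other delay occurs during a probe, or is suffered by a job that stalled earlier in the current round. We bound these delays round by round.

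Let $J_t$ count the pairs of $I$ in which a job of size greater than $t$ precedes a job of size at most $t/2$. For a fixed pair, the corresponding intervals $[t/2,t)$ are disjoint and lie between the two sizes. Summing over the caps therefore gives $\sum_ttJ_t\le2\,\mathrm{Inv}$.

**Delays after the first probe.** In round $t$, let $1,\dots,g$ be the probes after which step 4 does not end the round. Probe $i$ causes a total delay of at most $\lambda k_i$. For $i\le g$, the job whose stall triggered it waits at most $tk_i$ during the later executions of step 1 in this round. So the round costs at most $\lambda k_1+2t\sum_{i\le g}k_i$, and it costs nothing if it has no probe.

Among probes $1,\dots,g$, each success can be matched with a distinct earlier failure. Hence
$$\sum_{i\le g}k_i\le2\sum_ik_i\mathbf 1_{\text{probe }i\text{ fails}}.$$
Given the past, the $i$-th term on the right has expectation equal to the number of unfinished jobs of size at most $\lambda$. All these jobs follow the stalled job in the predicted order. Each job stalls at most once per round, so the expected cost of the round is at most $\mathbb E[\lambda k_1]+4tJ_t$.

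**The first probe.** It takes place at the first stall, so all $k=k_1\ge N$ other unfinished jobs follow the stalled one. If $J_t\ge k/40$, then $\lambda k\le10tJ_t$.

Otherwise, $m_I(t/2)\ge1+39k/40$. Since step 2 did not end the round, we also have $m_I(\lambda)\le1+21k/20$. Let $\chi(s)$ be the indicator of the conditions
$$m_I(s)\ge N/2\quad\text{and}\quad m_I(\varepsilon s)\le1.1\,m_I(s).$$
For all $s\in[t/4,t/2]$, we then have $\chi(s)=1$ and $m_I(s)\ge k/2$. Thus $\lambda k\le2\varepsilon\int_{t/4}^{t/2}m_I\chi$. Summing over the rounds gives
$$\mathbb E[\mathcal R\mid I]\le29\,\mathrm{Inv}+2\varepsilon\int_0^\infty m_I(s)\chi(s)\,ds .\tag{8}$$

**Averaging over $I$.** It remains to show that $\varepsilon\,\mathbb E\int m_I\chi\le2000\,\varepsilon_0wq\Psi$. Note that $N^{-3}\le8q$. If $N=1$, the left side is at most $\varepsilon_0wX\le8\varepsilon_0wqX$.

Suppose that $N\ge2$, so that $w\ge7/8$. Fix $s$ and write $m=m(s)$. We may assume $m\ge N/2$, since otherwise $\chi(s)=0$. There are four cases.

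- If $m<100$, then $N<200$ and $\varepsilon m\le1600\,\varepsilon_0qm$.
- If $m>N^2$, then $\varepsilon m\le8\varepsilon_0qm^{3/2}$.
- If $s$ is flat, then $\varepsilon m\le16\varepsilon_0qm^2$.
- Otherwise, $m(\varepsilon s)>1.2m$. Then $\chi(s)=1$ forces more than $1/12$ of the $m(\varepsilon s)$ largest jobs into the pool. By Markov's inequality, this has probability at most $12q$. So $\varepsilon\,\mathbb E[m_I(s)\chi(s)]\le12\varepsilon_0qm$.

Integration gives the bound $1600\,\varepsilon_0q\Psi\le2000\,\varepsilon_0wq\Psi$. With (8), this proves the lemma. ∎

### C.2 Proof of Lemma 4.2

Fix $I$ and a cap $t$ with $m_I(t)\ge1$. Put $r=m_I(\lambda)-1$, and let $K_t+1$ be the number of unfinished jobs at the end of round $t$. We claim that
$$\mathbb E[K_t]\le N-1+40r .\tag{9}$$

If the scan is exhausted, every unfinished job has stalled, so $K_t\le r$. If step 2 ends the round, then $K_t\le\max\{N-1,20r\}$. It remains to bound the contribution of the event that step 4 ends the round with $K_t>8r$.

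Suppose that this happens at probe $i$. Then $K_t\le k_i$, all of $k_1,\dots,k_i$ exceed $8r$, and at least $\lceil i/2\rceil$ of these probes succeed. Fix a set of $\lceil i/2\rceil$ successful indices, in at most $2^i$ ways, and let $j_1$ be its smallest element. Given the past, probe $j$ succeeds with probability at most $r/k_j$.

We bound $K_t$ by $k_{j_1}$ and condition successively. The first success, weighted by $k_{j_1}$, contributes a factor of at most $r$. Each later success contributes a factor of at most $1/8$. The total contribution to $\mathbb E[K_t]$ is thus at most
$$\sum_{i\ge1}2^i\,r\,8^{1-i/2}\le20r,$$
which proves (9).

Let $s\in(t,2t]$. Each of the $m_I(s)$ jobs that passes processing level $s$ does so after round $t$, while at most $K_t$ jobs wait. The regret is at most the total waiting time, and $\lambda\ge\varepsilon s/8$. So (9) gives
$$\mathbb E[\mathcal R\mid I]\le(N-1)X_I+40\int_0^\infty m_I(s)\big(m_I(\varepsilon s/8)-1\big)ds .$$

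If $N=1$, bound $m_I(s)$ by $m_I(\varepsilon s/8)$. The integral is then at most $16M_I/\varepsilon_0$, and $\mathbb E[M_I]\le w^2\,\mathsf{OPT}$.

If $N\ge2$, then $w\ge7/8$. By the Cauchy–Schwarz inequality, the integral is at most
$$\sqrt{8/\varepsilon}\int_0^\infty m_I(s)^2\,ds\le2N\sqrt{8/\varepsilon_0}\ \mathsf{OPT}.$$
In both cases, $\mathbb E[\mathcal R]\le c_3w^2N\,\mathsf{OPT}$ for a constant $c_3$ that depends only on $\varepsilon_0$. ∎
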